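# Newsvendor Prices and the Supermodular Bound for 3D-Printing Backup

Claude

*Autonomous unpublished manuscript*

**Abstract.** **Problem definition:** He, Gupta and Vyas choose which products to back up with a shared 3D printer by replacing the optimal operating cost with a surrogate. Their main theorem says that the surrogate is a lower bound, is tight as capacity vanishes, and is supermodular in the set of products. We look for an elementary proof. **Methodology/results:** We give each product a random price, read off from its own newsvendor optimality condition. One linear inequality then yields a lower bound with all three properties, for every joint distribution of yields and integrable demands. The printing problem never has to be solved or differentiated. Our bound equals the original surrogate when every product is *regular*, an explicit condition that holds if demand almost surely differs from the delivered newsvendor order. If some product is irregular, we show that the original lower-bound claim is false. We therefore prove the theorem on every instance where it is true and repair it on all others. **Managerial implications:** With discrete demand, a printer can pay for itself by replacing safety stock even when the firm never runs short. A test based only on current shortages misses this benefit.

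**Key words:** 3D-printing, Flexible capacity, Newsvendor, Weak duality, Supermodularity

## 1. Introduction

One 3D printer can stand in for many unreliable suppliers. This flexibility also makes its value hard to compute. Products compete for printing capacity, so the best order from each supplier depends on all the other orders.

He, Gupta and Vyas (n.d.), henceforth HGV, model this problem as a two-stage stochastic program. The central result behind their algorithm is their Theorem 5. It states that a first-order expansion of the optimal cost at zero capacity is (i) a lower bound, (ii) tight as capacity tends to zero, and (iii) supermodular in the set of covered products. The same expansion gives their criterion for a profitable pilot.

Their proof, the only one we know, has four stages. It solves the printing problem as a fractional knapsack. It obtains subgradients by building an optimal dual solution and checking it case by case. It transfers these subgradients to the two-stage value using convexity and Danskin's theorem. Finally, it proves supermodularity by summing over all patterns of shortages.

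We avoid all four stages by pricing each product as though the printer did not exist. A unit is worth the stock-out cost when the product is short, and minus the holding cost when it is in surplus. At these prices, changing a primary order gains nothing on average. A unit of printing capacity gains at most the largest margin of price over printing cost. This is the lower bound, and it is supermodular because a maximum has diminishing returns.

The argument also needs a price for the event that supply exactly meets demand. That price exposes an error: **part (i) of HGV's Theorem 5 is false without a further condition.** We identify the exact condition and give a bound that does not need it.

The paper makes three contributions.

- In Section 3.1, we give the short argument (Lemma 1 and Theorem 1). It proves HGV's parts (ii) and (iii) in general, their part (i) for regular products, and a corrected part (i) for all products.
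- In Section 3.2, we show that their part (i) fails as soon as one product is irregular. The restriction thus loses no instance on which their theorem holds.
- In Sections 4 and 5, which the main proof does not use, we recover their pilot criterion for regular products and give short proofs of their three structural theorems.

### 1.1. Additional Related Literature

Our ingredients are classical. Bounding a stochastic program by scenario-dependent prices is weak duality (Rockafellar and Wets 1976); Moehle et al. (2017) use such prices for capacity reservation. Harrison and Van Mieghem (1999) characterize optimal capacities through expected shadow prices. Van Mieghem (1998) uses that approach to decide when a two-product firm should add a flexible resource, and is the closest antecedent of Section 4. Choosing an intermediate value on a tie event is the device familiar from the Neyman–Pearson lemma. Submodularity of a maximum is the standard facility-location example (Nemhauser et al. 1978).

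Section 5 uses the integral form of the greedy solution over a polymatroid (Edmonds 1970). It also uses the extremality of comonotonic sums (Meilijson and Nádas 1979, Kaas et al. 2002). We prove both in the form needed.

The model, the surrogate and the results reproved here are due to HGV. Our contribution is the explicit price argument for their model, together with the correction and the exact condition that it reveals.

## 2. Model Setup

Product $j\in\mathcal N=\{1,\dots,n\}$ has an integrable demand $D_j\ge0$ and a yield $s_j\in[0,1]$. The joint distribution of demands and yields is arbitrary. The unit costs of purchasing, printing, stocking out and holding satisfy $0\le c_j<c_j^{\rm 3DP}<v_j$ and $h_j\ge 0$. Write
$$r_j=v_j-c_j^{\rm 3DP},\qquad g_j(y)=v_jy^++h_jy^-=\max\{v_jy,\,-h_jy\}.$$

A printer of capacity $K\ge0$ covers a set $\mathcal A\subseteq\mathcal N$. The firm orders $\mathbf q$, observes demands and yields, and then prints $\mathbf x$. Its optimal operating cost is
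$$U^{\rm 3DP}(\mathcal A,K)=\min_{\mathbf q\ge0}\ \mathbb E\Big[\min_{\mathbf x\ge0,\ \sum_{j\in\mathcal A}x_j\le K}\ \sum_{j\in\mathcal A}\big(c_jq_js_j+c_j^{\rm 3DP}x_j+g_j(D_j-q_js_j-x_j)\big)\Big].\tag{1}$$

Without backup, product $j$ has the newsvendor cost
$$G_j(q)=\mathbb E[c_jqs_j+g_j(D_j-qs_j)].$$
Let $\bar q_j^0$ be its smallest minimizer over $q\ge0$, and put
$$U_j^0=G_j(\bar q_j^0),\qquad Y_j=D_j-\bar q_j^0s_j.$$
We call the event $\{Y_j=0\}$ a *tie*. Like HGV, we take the minimizers that we name to exist, which is automatic when every $c_j+h_j>0$.

The surrogate of HGV is
$$L^{\rm 3DP}(\mathcal A,K)=\sum_{j\in\mathcal A}U_j^0-K\,\mathbb E\Big[\max_{j\in\mathcal A}r_j\mathbb I\{Y_j>0\}\Big].\tag{2}$$
A maximum over the empty set is zero. A set function $f$ is *supermodular* if, for each $i$, the increment $f(\mathcal A\cup\{i\})-f(\mathcal A)$ is nondecreasing in $\mathcal A\subseteq\mathcal N\setminus\{i\}$.

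## 3. A Supermodular Lower Bound from Newsvendor Prices

This section states the main theorem and determines when the original surrogate is a lower bound. All proofs are in Appendix A.

### 3.1. Prices and the Main Theorem

For $t\in[-h_j,v_j]$, define
$$\pi_j(t)=\begin{cases}v_j&\text{if }Y_j>0,\\ t&\text{if }Y_j=0,\\ -h_j&\text{if }Y_j<0,\end{cases}\qquad\qquad m_j(t)=\mathbb E[(c_j-\pi_j(t))s_j].$$
Directly from the definition of $g_j$,
$$g_j(y)\ge\pi_j(t)\,y\quad\text{for all }y\in\mathbb R,\quad\text{with equality at }y=Y_j.\tag{3}$$
The number $m_j(t)$ is the expected net cost of ordering one more unit at these prices. The newsvendor optimality condition selects $t$.

**LEMMA 1 (Newsvendor Prices).** *There is a smallest $t_j\in[-h_j,v_j]$ such that $m_j(t_j)\ge0$ and $\bar q_j^0\,m_j(t_j)=0$. The price $\pi_j=\pi_j(t_j)$ satisfies $\mathbb E[\pi_jD_j]=U_j^0$. If $\bar q_j^0=0$ or $\mathbb E[s_j\mathbb I\{Y_j=0\}]=0$, then $t_j=-h_j$.*

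Call product $j$ *regular* if $t_j\le c_j^{\rm 3DP}$. By the lemma, a product is regular whenever its ties have probability zero. This holds, for example, if $D_j$ has a density conditional on $s_j$.

The margin from printing product $j$ is
$$a_j=(\pi_j-c_j^{\rm 3DP})^+=r_j\mathbb I\{Y_j>0\}+(t_j-c_j^{\rm 3DP})^+\,\mathbb I\{Y_j=0\},\tag{4}$$
and our bound is
$$L^\pi(\mathcal A,K)=\sum_{j\in\mathcal A}U_j^0-K\,\mathbb E\Big[\max_{j\in\mathcal A}a_j\Big].$$

**THEOREM 1 (Supermodular Lower Bound).** *In the model of Section 2, for every $K\ge0$:*

*i) $L^\pi(\mathcal A,K)\le U^{\rm 3DP}(\mathcal A,K)$ for every $\mathcal A$. If all products in $\mathcal A$ are regular, then $L^\pi(\mathcal A,K)=L^{\rm 3DP}(\mathcal A,K)$.*

*ii) For every $\mathcal A$, both $L^\pi(\mathcal A,K)$ and $L^{\rm 3DP}(\mathcal A,K)$ are within $K\max_{j\in\mathcal A}r_j$ of $U^{\rm 3DP}(\mathcal A,K)$. In particular, both gaps vanish as $K\downarrow0$.*

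*iii) Both $L^\pi(\cdot,K)$ and $L^{\rm 3DP}(\cdot,K)$ are supermodular.*

Compared with (2), the bound $L^\pi$ needs one extra number $t_j$ per product. Finding it takes at most one scalar linear equation, which involves only the distribution of $(D_j,s_j)$.

### 3.2. Regularity Is Necessary

HGV assert $L^{\rm 3DP}\le U^{\rm 3DP}$ with no condition on ties. A single product refutes this.

**EXAMPLE 1.** Let $s=1$, and let $D$ be $0$ or $1$ with equal probability. Take $c=1$, $c^{\rm 3DP}=2$, $h=2$ and $v=6$. Then $G(q)=3-q$ on $[0,1]$, and $G$ increases afterwards. Hence $\bar q^0=1$, shortages never occur, and $L^{\rm 3DP}=2$ for all $K$.

For $0<K\le1$, order $1-K$ and print $K$ when $D=1$. The expected purchasing, holding and printing costs total
$$(1-K)+(1-K)+K=2-K<L^{\rm 3DP}.$$
Here the tie price is $t=4$, so $L^\pi=2-K$. By Theorem 1, our bound is exact for $K\le1$. $\square$

The faulty step is HGV's Eq. (59a). It uses Danskin's theorem to equate the slope of $U^{\rm 3DP}$ at $K=0$ with the slope obtained when orders are frozen at $\bar{\mathbf q}^0$. These slopes can differ when the newsvendor cost has a kink. In Example 1 they are $-1$ and $0$. Every irregular product causes the same failure.

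**PROPOSITION 1 (Exact Range of the Original Bound).** *If product $j$ is irregular, then $U^{\rm 3DP}(\{j\},K)<L^{\rm 3DP}(\{j\},K)$ for all sufficiently small $K>0$. Consequently, $L^{\rm 3DP}\le U^{\rm 3DP}$ holds for all $\mathcal A$ and $K$ if and only if every product is regular.*

The case study in HGV uses discrete distributions, so ties can occur there. We have not checked whether its products are regular.

## 4. When a Pilot Pays

Let the capacity cost $C^{\rm 3DP}$ be convex and nondecreasing, with $C^{\rm 3DP}(0)=0$ and right derivative $c^{\rm cap}$ at zero. Covering a set $\mathcal A$ of otherwise unprotected products saves
$$\Delta(K)=\sum_{j\in\mathcal A}U_j^0-U^{\rm 3DP}(\mathcal A,K)-C^{\rm 3DP}(K).$$
The next result strengthens the tightness statement and recovers HGV's Theorem 6 for regular products.

**PROPOSITION 2 (First-Order Accuracy and Pilot Criterion).** *Suppose all products in $\mathcal A$ are regular. Then $U^{\rm 3DP}(\mathcal A,K)=L^{\rm 3DP}(\mathcal A,K)+o(K)$ as $K\downarrow 0$. Moreover, some $K>0$ has $\Delta(K)>0$ if and only if*
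$$c^{\rm cap}<\mathbb E\Big[\max_{j\in\mathcal A}r_j\mathbb I\{Y_j>0\}\Big].\tag{5}$$
*For any such $K$, the saving is positive on all of $(0,K]$.*

Without regularity, (5) is no longer necessary. In Example 1 with $C^{\rm 3DP}(K)=K/2$, condition (5) fails, yet $\Delta(K)=K/2$ for $K\le1$.

## 5. Structure of Optimal Strategies

HGV's Theorems 1–3 also have short proofs, and they do not require regularity. Fix a nonempty $\mathcal A$. Let $r^{\min}$ and $r^{\max}$ be the smallest and largest $r_j$ in $\mathcal A$, and write $Z_j(q_j)=(D_j-q_js_j)^+$ for the shortfall.

With unlimited printing, product $j$ costs $G_j^\infty(q)=G_j(q)-r_j\mathbb E[Z_j(q)]$. Let $\bar q_j^\infty$ be the smallest minimizer of this function over $q\ge 0$.

**THEOREM 2 (Order Bounds; HGV Theorem 1).** *Let $\mathbf q^*$ be an optimal order in (1) of least $\ell_1$-norm. Then $\bar q_j^\infty\le q_j^*\le\bar q_j^0$ for all $j\in\mathcal A$.*

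Next, let $C^{\rm 3DP}(K)=c^{\rm cap}K$ with $c^{\rm cap}>0$. Write $K^*(\mathbf q)$ for the smallest optimal capacity when orders are fixed at $\mathbf q$, and $K^*$ for the smallest optimal capacity when orders are optimized too. The $(1-c^{\rm cap}/r)$-quantile of total shortfall is
$$Q_r(\mathbf q)=\min\Big\{K\ge0:\ r\,\mathbb P\Big(\sum_{j\in\mathcal A}Z_j(q_j)>K\Big)\le c^{\rm cap}\Big\}.$$

**THEOREM 3 (Capacity Bounds; HGV Theorem 2).** *With this linear capacity cost,*
$$Q_{r^{\min}}(\mathbf q)\le K^*(\mathbf q)\le Q_{r^{\max}}(\mathbf q)\quad\text{for all }\mathbf q\ge0,\qquad Q_{r^{\min}}(\bar{\mathbf q}^0)\le K^*\le Q_{r^{\max}}(\bar{\mathbf q}^\infty).$$
*In particular, $K^*(\mathbf q)=Q_r(\mathbf q)$ if $r_j=r$ for all $j\in\mathcal A$.*

The last result concerns dependence across products.

**THEOREM 4 (Worst-Case Dependence; HGV Theorem 3).** *Fix the distribution of each pair $(D_j,s_j)$. If a joint distribution with these marginals makes the shortfalls comonotonic for every $\mathbf q\ge0$, then it maximizes $U^{\rm 3DP}(\mathcal A,K)$ for every $\mathcal A$ and $K$.*

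HGV's total cost adds capacity and dedicated-backup costs to $U^{\rm 3DP}$. These terms do not involve dependence across products, so the same distribution also maximizes the optimal total cost.

## 6. Conclusion

The supermodular bound follows from the optimality conditions of separate newsvendor problems and the linear inequality (3). Pricing ties correctly makes the bound valid for discrete as well as continuous distributions. The corrected bound remains supermodular, so it can replace the original surrogate in HGV's local search.

## References

Edmonds J (1970) Submodular functions, matroids, and certain polyhedra. *Combinatorial Structures and Their Applications*, 69–87 (Gordon and Breach).

Harrison JM, Van Mieghem JA (1999) Multi-resource investment strategies: Operational hedging under demand uncertainty. *European Journal of Operational Research* 113(1):17–29.

He Z, Gupta V, Vyas N (n.d.) 3D-printing for supply chain resilience. Manuscript, University of Southern California.

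Kaas R, Dhaene J, Vyncke D, Goovaerts MJ, Denuit M (2002) A simple geometric proof that comonotonic risks have the convex-largest sum. *ASTIN Bulletin* 32(1).

Meilijson I, Nádas A (1979) Convex majorization with an application to the length of critical paths. *Journal of Applied Probability* 16(3):671–677.

Moehle N, Shen X, Luo ZQ, Boyd S (2017) A distributed method for optimal capacity reservation. arXiv:1705.00677.

Nemhauser GL, Wolsey LA, Fisher ML (1978) An analysis of approximations for maximizing submodular set functions—I. *Mathematical Programming* 14:265–294.

Rockafellar RT, Wets RJB (1976) Stochastic convex programming: Basic duality. *Pacific Journal of Mathematics* 62(1):173–195.

Van Mieghem JA (1998) Investment strategies for flexible resources. *Management Science* 44(8):1071–1078.

## Appendix A: Omitted Proofs

Section A.1 contains the entire proof of the main theorem. Sums and maxima run over $j\in\mathcal A$ unless indicated otherwise.

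### A.1. Proofs from Section 3.1

*Proof of Lemma 1.* Drop the index $j$. The integrand of $G$ is Lipschitz in $q$ with constant $c+v+h$, so one-sided derivatives pass through the expectation. On a tie, a larger order incurs holding cost and a smaller order incurs stock-out cost. Optimality of $\bar q^0$ therefore gives
$$m(-h)=G'_+(\bar q^0)\ge0,\qquad\text{and, if }\bar q^0>0,\qquad m(v)=G'_-(\bar q^0)\le0.$$
If $\bar q^0=0$, take $t=-h$. Otherwise take the smallest root of the affine function $m$ in $[-h,v]$. When $\mathbb E[s\,\mathbb I\{Y=0\}]=0$, this function is constant, so the root is $-h$. Finally, the equality case of (3) gives
$$U^0=\mathbb E[c\bar q^0s+\pi Y]=\mathbb E[\pi D]+\bar q^0m(t)=\mathbb E[\pi D].\qquad\square$$

*Proof of Theorem 1.* **Part i)** Fix $\mathbf q\ge0$, a realization of demands and yields, and a feasible $\mathbf x$. By (3),
$$\begin{aligned}&\sum_j\big(c_jq_js_j+c_j^{\rm 3DP}x_j+g_j(D_j-q_js_j-x_j)\big)\\&\qquad\ge\ \sum_j\pi_jD_j+\sum_jq_j(c_j-\pi_j)s_j-\sum_j(\pi_j-c_j^{\rm 3DP})x_j.\end{aligned}\tag{6}$$
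The last sum is at most $K\max_ja_j$, because $\mathbf x\ge0$ and $\sum_jx_j\le K$. By Lemma 1, the first sum on the right has mean $\sum_jU_j^0$, and the second has mean $\sum_jq_jm_j(t_j)\ge0$. Minimizing over $\mathbf x$, taking expectations and minimizing over $\mathbf q$ gives $U^{\rm 3DP}\ge L^\pi$. For regular products the second term of (4) vanishes, so $L^\pi=L^{\rm 3DP}$.

**Part ii)** Ordering $\bar{\mathbf q}^0$ and printing nothing shows that $U^{\rm 3DP}\le\sum_jU_j^0$. Since $0\le a_j\le r_j$, part i) and (2) place all of $U^{\rm 3DP}$, $L^\pi$ and $L^{\rm 3DP}$ between $\sum_jU_j^0-K\max_jr_j$ and $\sum_jU_j^0$.

**Part iii)** The margins $a_j$ are nonnegative and do not depend on $\mathcal A$. For $i\notin\mathcal A$,
$$L^\pi(\mathcal A\cup\{i\},K)-L^\pi(\mathcal A,K)=U_i^0-K\,\mathbb E\Big[\big(a_i-\max_{j\in\mathcal A}a_j\big)^+\Big],$$
which is nondecreasing in $\mathcal A$. The same identity holds for $L^{\rm 3DP}$ with $r_j\mathbb I\{Y_j>0\}$ in place of $a_j$. $\square$

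### A.2. Proofs from Sections 3.2 and 4

Both propositions use plans for which (6) is nearly an equality.

**LEMMA 2 (Small Printing Plans).** *Let $\mathbf d\in\{0,1\}^{\mathcal A}$, with $d_j=0$ whenever $\bar q_j^0=0$. Let $\boldsymbol\xi\ge0$ be a random vector with $\sum_j\xi_j\le1$ and $\xi_j=d_js_j$ on $\{Y_j=0\}$. Then, as $K\downarrow0$,*
$$U^{\rm 3DP}(\mathcal A,K)\le\sum_jU_j^0-K\sum_j\mathbb E[(\pi_j-c_j^{\rm 3DP})\xi_j]+o(K).$$

*Proof of Lemma 2.* For small $K$, it is feasible to order $\mathbf q=\bar{\mathbf q}^0-K\mathbf d$ and print $\mathbf x=K\boldsymbol\xi$. Each $q_jm_j(t_j)$ is zero, since $m_j(t_j)=0$ if $\bar q_j^0>0$ and $q_j=0$ otherwise. It remains to show that the expected slack in (6) is $o(K)$.

Product $j$ contributes the slack $g_j(y_j)-\pi_jy_j$, where $y_j=Y_j+K(d_js_j-\xi_j)$ and $|y_j-Y_j|\le K$. If $Y_j=0$, then $y_j=0$. If $|Y_j|>K$, then $y_j$ has the sign of $Y_j$. In both cases the slack is zero. Otherwise it is at most $(v_j+h_j)|y_j|\le2(v_j+h_j)K$. Its mean is therefore at most
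$$2(v_j+h_j)K\,\mathbb P(0<|Y_j|\le K)=o(K).\qquad\square$$

*Proof of Proposition 1.* Let $j$ be irregular, so that $t_j>c_j^{\rm 3DP}>-h_j$. By Lemma 1, both $\bar q_j^0$ and $\mathbb E[s_j\mathbb I\{Y_j=0\}]$ are positive. Apply Lemma 2 with $\mathcal A=\{j\}$, $d_j=1$ and $\xi_j=\mathbb I\{Y_j>0\}+s_j\mathbb I\{Y_j=0\}$. This gives
$$U^{\rm 3DP}(\{j\},K)\le L^{\rm 3DP}(\{j\},K)-K(t_j-c_j^{\rm 3DP})\,\mathbb E[s_j\mathbb I\{Y_j=0\}]+o(K),$$
which proves the first claim. The equivalence follows from this and Theorem 1 i). $\square$

*Proof of Proposition 2.* Take $\mathbf d=0$ in Lemma 2. Let $\boldsymbol\xi$ be the unit vector of the first product with the largest $r_j$ among those with $Y_j>0$, and let $\boldsymbol\xi=0$ if there is none. This gives $U^{\rm 3DP}\le L^{\rm 3DP}+o(K)$, while Theorem 1 gives $U^{\rm 3DP}\ge L^{\rm 3DP}$.

Let $M$ be the expectation in (5). We have just shown that $\Delta(K)=K(M-c^{\rm cap})+o(K)$. Theorem 1 and $C^{\rm 3DP}(K)\ge c^{\rm cap}K$ also give $\Delta(K)\le K(M-c^{\rm cap})$ for every $K$. These two facts prove the criterion.

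For the last claim, let $\lambda\in(0,1]$. A plan $(\mathbf q,\mathbf x)$ for capacity $K$ yields the plan $(\lambda\mathbf q+(1-\lambda)\bar{\mathbf q}^0,\lambda\mathbf x)$ for capacity $\lambda K$. The summands in (1) and $C^{\rm 3DP}$ are convex, so $\Delta(\lambda K)\ge\lambda\Delta(K)$. $\square$

### A.3. Proofs from Section 5

Printing beyond a shortfall only adds cost, and each unit printed within the shortfall of product $j$ saves $r_j$. The objective of (1) is therefore
$$F(\mathbf q,K)=\sum_jG_j(q_j)-\mathbb E[W(\mathbf Z(\mathbf q),K)],\tag{7}$$
where $W(\mathbf z,K)=\max\{\sum_jr_jx_j:\ 0\le\mathbf x\le\mathbf z,\ \sum_jx_j\le K\}$. All three proofs use the identity
$$W(\mathbf z,K)=\int_0^\infty\min\Big\{K,\sum_{j:\,r_j>u}z_j\Big\}\,du.\tag{8}$$
To verify it, write $\sum_jr_jx_j=\int_0^\infty\sum_{j:r_j>u}x_j\,du$. For feasible $\mathbf x$, this integrand is at most the one in (8). Filling shortfalls in decreasing order of $r_j$ gives equality for every $u$.

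*Proof of Theorem 2.* By (8), raising $z_j$ by $\delta\ge 0$ raises $W$ by an amount in $[0,r_j\delta]$. With the other orders fixed, (7) then shows that $F-G_j$ is nondecreasing in $q_j$ and that $F-G_j^\infty$ is nonincreasing in $q_j$.

If $q_j^*>\bar q_j^0$, lowering $q_j^*$ to $\bar q_j^0$ increases neither $G_j$ nor $F-G_j$. This contradicts the minimality of the $\ell_1$-norm. If $q_j^*<\bar q_j^\infty$, raising $q_j^*$ to $\bar q_j^\infty$ strictly decreases $G_j^\infty$ and does not increase $F-G_j^\infty$. This contradicts optimality. $\square$

*Proof of Theorem 3.* Put $S_u=\sum_{j:r_j>u}Z_j(q_j)$, so that $S_0$ is the total shortfall. By (7) and (8), the function $K\mapsto c^{\rm cap}K+F(\mathbf q,K)$ is convex, with right derivative
$$c^{\rm cap}-\int_0^{r^{\max}}\mathbb P(S_u>K)\,du.$$
Its smallest minimizer is the first $K\ge0$ at which this derivative is nonnegative. Since $S_u\le S_0$, with equality for $u<r^{\min}$, the integral lies between $r^{\min}\mathbb P(S_0>K)$ and $r^{\max}\mathbb P(S_0>K)$. This proves the bounds on $K^*(\mathbf q)$.

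Now let $\mathbf q^*$ be an optimal order of least $\ell_1$-norm at capacity $K^*$. The pair $(\mathbf q^*,K^*)$ is jointly optimal, so every capacity that is optimal for $\mathbf q^*$ is optimal overall. Hence $K^*=K^*(\mathbf q^*)$. Since $Q_r$ is nonincreasing in $\mathbf q$, Theorem 2 gives the bounds on $K^*$. $\square$

*Proof of Theorem 4.* Fix $\mathbf q$, and let $f_j$ be the quantile function of $Z_j(q_j)$. Comonotonic shortfalls are distributed as $(f_j(\omega))_j$ with $\omega$ uniform on $(0,1)$.

Take any joint distribution with the given marginals and any $J\subseteq\mathcal A$. Put $S=\sum_{j\in J}Z_j$ and $p=\mathbb P(S>K)$. The integral of $Z_j$ over an event of probability $p$ is at most $\int_{1-p}^1f_j$. Hence
$$\mathbb E[(S-K)^+]=\sum_{j\in J}\mathbb E[Z_j\mathbb I\{S>K\}]-Kp\le\int_{1-p}^1\Big(\sum_{j\in J}f_j-K\Big)\le\int_0^1\Big(\sum_{j\in J}f_j-K\Big)^+.$$
The right side is the comonotonic value of $\mathbb E[(S-K)^+]$. Since $\min\{K,S\}=S-(S-K)^+$ and $\mathbb E[S]$ is fixed, comonotonicity minimizes $\mathbb E[\min\{K,S\}]$ for every $J$. By (8) it minimizes $\mathbb E[W]$, and by (7) it maximizes $F(\mathbf q,K)$. This holds for every $\mathbf q$, so it also maximizes $U^{\rm 3DP}(\mathcal A,K)$. $\square$
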